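# Monotone chaining for empirical processes of independence with covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abdushukurov and Abdikalikov stated two functional central limit theorems for kernel-weighted empirical processes indexed by a class with a finite bracketing integral. We give a short direct proof at an interior covariate value, under their assumptions and a condition on the bias. The chain runs along increasing lower brackets, so its links are nonnegative and neither truncation nor Bernstein's inequality is needed. The original statements do not restrict the bandwidth, and in that form they are false. We show that the added condition can be replaced by a necessary one: for a given model and bandwidth, both theorems hold for all such classes once the first holds for all classes of two functions.

**Keywords:** empirical processes, bracketing entropy, Gaussian processes, random censoring.

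## 1. Introduction and preliminaries

Empirical processes for testing the independence of a random variable and an event were studied by Abdushukurov and Kakadjanova (see [2]). Abdushukurov and Abdikalikov [1] carried them over to fixed-design regression. Their main results, Theorems 2.1 and 2.2 of [1], assert weak convergence to Gaussian fields under a bracketing entropy condition.

The difficult part is tightness. In [1] it is inferred from the Donsker property of the indexing class, that is, from the theorem of Ossiander [3]. Since the observations are not identically distributed, this route requires a version for triangular arrays, such as [4, Theorem 2.11.9]. Related results for weighted and local empirical measures are due to Varron [7] and Portier [8]. The proofs of bracketing theorems known to us rest on the adaptive truncation of Bass and Ossiander; see [5, Lemma 19.34], the account of Pollard [6] and, for a recent instance, [9]. In that method each chain is stopped at a level depending on the sample point, the bounded links are estimated by a Bernstein-type inequality, and the stopped remainders are estimated separately.

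We remove these steps. A sum of independent nonnegative variables has a sub-Gaussian *lower* tail under second moments alone, as in Maurer [10]. Along increasing lower brackets every link is nonnegative, so Dudley's ordinary chaining bounds the process from below. A change of sign bounds it from above. Both ingredients are classical, but we have not found this combination in the literature. No lemma of [1] and no Donsker theorem or bracketing inequality is assumed.

The statements of [1] need a restriction on the bandwidth (Remark 2.2). We therefore add a bias condition (C5), and keep the entropy condition at the single point $x$. Theorem 2.3 then extends the proof to every model and bandwidth for which Theorem 2.1 of [1] is true.

Let $P_y$ be the law of a pair $(Z,\delta)\in\mathbb R\times\{0,1\}$ at the covariate value $y\in[0,1]$. For $m=0,1$ put
$$Q_{my}(B)=P_y(B\times\{m\}),\quad Q_y=Q_{0y}+Q_{1y},\quad p_y=Q_{1y}(\mathbb R),$$
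and let $G_{my}(t)$ and $G_y(t)$ be the distribution functions of $Q_{my}$ and $Q_y$. We observe independent pairs $\xi_i=(Z_i,\delta_i)$ with laws $P_{x_i}$ at design points $0=x_0\le x_1\le\dots\le x_n\le1$.

Throughout, $x\in(0,1)$ is fixed, $h=h_n\to0$ and $N=nh\to\infty$. The hypothesis $\mathcal H$ says that $Z$ and $\delta$ are independent under $P_x$. The Gasser–Müller weights $w_i$ sum to one and are proportional to
$$\int_{x_{i-1}}^{x_i}\frac1h\,k\Big(\frac{x-z}{h}\Big)\,dz .$$

We write $Pg=\int g\,dP$ and
$$P_{xh}g=\sum_{i=1}^nw_i\,g(\xi_i),\qquad \bar P_n=\sum_{i=1}^nw_iP_{x_i},\qquad U_ng=\sqrt N\,(P_{xh}-P_x)g .$$
For $f:\mathbb R\to\mathbb R$, regard $f$ and $\delta f$ as functions of $(z,\delta)$. Put
$$G_xf=P_xf,\qquad G_{1x}f=P_x(\delta f),\qquad \Lambda_xf=G_{1x}f-p_xG_xf,$$
and define $G_{xh}$, $G_{1xh}$, $p_{xh}$ and $\Lambda_{xh}$ in the same way from $P_{xh}$. The processes of interest, normalized to agree with the covariances in [1], are
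$$A_{xh}f=U_nf,\qquad A_{1xh}f=U_n(\delta f),\qquad \Delta_{xh}f=\sqrt N\,(\Lambda_{xh}-\Lambda_x)f .$$

## 2. Asymptotic results

The assumptions of [1] are as follows.

**(C1)** $x_n\to1$; the largest spacing $x_i-x_{i-1}$ is $O(1/n)$ and exceeds the smallest by $o(1/n)$.

**(C2)** $k$ is a Lipschitz probability density with support $[-M,M]$ and mean zero.

**(C3)** The derivatives $\partial_y^2G_{my}(t)$ and $\partial_t^2G_{my}(t)$, $m=0,1$, exist and are continuous on $[0,1]\times\mathbb R$.

**(C4)** The function $y\mapsto p_y$ is twice continuously differentiable on $[0,1]$.

By (C1), $n(x_i-x_{i-1})\to1$ uniformly in $i$. For large $n$ the integrals defining the weights already sum to one. The mean value theorem then gives $Nw_i=(1+o(1))\,k((x-z_i)/h)$ uniformly in $i$, with $z_i\in[x_{i-1},x_i]$. Thus $N\sum w_i^2$ is asymptotic to a Riemann sum of mesh $O(1/N)$. For some constant $c$ and all large $n$, the only $n$ we consider,
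$$0\le w_i\le \frac cN,\qquad w_i=0\ \text{ if }\ |x_i-x|>(M+1)h,\qquad N\sum_iw_i^2\to\|k\|_2^2 .\tag{1}$$

Let $\nu$ be the product of $Q_x$ and counting measure on $\{0,1\}$. Let $\mathcal L_2$ be the space of real Borel functions with $\|g\|^2=\nu g^2<\infty$. Since $P_x\le\nu$, we have $P_xg^2\le\|g\|^2$. Our additional condition concerns the bias and does not involve the indexing class.

**(C5)** There are numbers $\beta_n\to0$ such that $|\mathbb EU_ng|\le\beta_n\|g\|$ for all nonnegative $g\in\mathcal L_2$.

In smooth models it follows from $nh^5\to0$ (Remark 2.1).

An $\varepsilon$-bracket is a set $[l,u]=\{g:l\le g\le u\}$ with $l,u\in\mathcal L_2$ and $\|u-l\|\le\varepsilon$. As in [4], the inequalities hold at every point. (With almost sure inequalities, the indicators of finite sets would fit in one bracket, and the theorems would fail.) Let $N_{[\,]}(\varepsilon,\mathcal G)$ be the least number of $\varepsilon$-brackets covering $\mathcal G$, and put
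$$J(\varepsilon,\mathcal G)=\int_0^\varepsilon\sqrt{1+\log N_{[\,]}(s,\mathcal G)}\,ds .$$
With the same definition in $\mathcal L_2(Q_{mx})$, the entropy condition of [1] is
$$\mathcal F\subset\mathcal L_2(Q_{mx}),\qquad\int_0^1\sqrt{\log N_{[\,]}(s,\mathcal F,\mathcal L_2(Q_{mx}))}\,ds<\infty,\qquad m=0,1.\tag{2}$$

The first two lemmas use only (1) and the following consequence of (C5): for a constant $\beta\ge0$ not depending on $n$,
$$\mathbb EU_n\varphi\ge-\beta\|\varphi\|\quad\text{for all bounded Borel }\varphi\ge0.\tag{3}$$
Put $\gamma=1+\beta+c/2$ and $a^-=\max(-a,0)$.

**Lemma 2.1** (Lower tail). *Assume (1) and (3). If $g_1,\dots,g_r\ge0$ have norms at most $\varepsilon$, then*
$$\mathbb E\max_{j\le r}(U_ng_j)^-\le\gamma\,\varepsilon\sqrt{1+\log r}.$$

*Proof.* For nonnegative $g\in\mathcal L_2$ put $b=c/\sqrt N$ and $\varphi=(1-e^{-bg})/b$. Then $\varphi$ is bounded, $0\le\varphi\le g$ and $g-\varphi\le bg^2/2$. By convexity, $e^{-ag}\le1-a\varphi$ for $0\le a\le b$. Taking $a=\sqrt Nw_i$ and using independence, we get
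$$\begin{aligned}\mathbb Ee^{-U_ng}&\le e^{\sqrt NP_xg}\prod_i\big(1-\sqrt Nw_iP_{x_i}\varphi\big)\\&\le\exp\big\{\sqrt NP_x(g-\varphi)-\mathbb EU_n\varphi\big\}\le\exp\big\{c\|g\|^2/2+\beta\|g\|\big\}.\end{aligned}$$
By homogeneity we may assume $\varepsilon=\sqrt{1+\log r}\ge1$. Jensen's inequality then gives
$$\mathbb E\max_j(U_ng_j)^-\le\log\Big(1+\sum_j\mathbb Ee^{-U_ng_j}\Big)\le\log(1+r)+\frac{c\varepsilon^2}2+\beta\varepsilon\le\gamma\varepsilon^2.\qquad\square$$

**Lemma 2.2** (Monotone chain). *Assume (1) and (3). Let $\mathcal K$ be a class of nonnegative functions with norms at most $\varepsilon$ and $J(\varepsilon,\mathcal K)<\infty$. There is a random variable $R_n\ge0$ such that*
$$U_ng\ge-R_n\ \text{ for all }g\in\mathcal K,\qquad \mathbb ER_n\le8\gamma J(\varepsilon,\mathcal K).$$

*Proof.* Put $\varepsilon_j=2^{-j}\varepsilon$. For each $j\ge1$ cover $\mathcal K$ by $r_j=N_{[\,]}(\varepsilon_j,\mathcal K)$ brackets of size at most $\varepsilon_j$. Given $g\in\mathcal K$, choose a bracket $[l_j,u_j]$ containing $g$ from each cover, and set
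$$g_0=0,\qquad g_j=\max(0,l_1,\dots,l_j).$$
Then $g_0\le g_1\le\dots\le g$ and $\|g-g_j\|\le\varepsilon_j$. So the link $g_j-g_{j-1}$ is nonnegative and has norm at most $\varepsilon_{j-1}$. As $g$ varies, there are at most $r_1\cdots r_j$ such links. Define
$$R_n=\sum_{j\ge1}\max_{g\in\mathcal K}\big(U_n(g_j-g_{j-1})\big)^-.$$
Since $P_{xh}(g-g_j)\ge0$, we have
$$U_ng\ge U_ng_j-\sqrt NP_x(g-g_j)\ge-R_n-\sqrt N\varepsilon_j .$$
Letting $j\to\infty$ with $n$ fixed proves the first claim. By Lemma 2.1,
$$\mathbb ER_n\le\gamma\sum_{j\ge1}\varepsilon_{j-1}\sum_{i\le j}\sqrt{1+\log r_i}=4\gamma\sum_{i\ge1}\varepsilon_i\sqrt{1+\log r_i}\le8\gamma J(\varepsilon,\mathcal K).\qquad\square$$

**Lemma 2.3** (One function). *Under (C1)–(C5), for every $g\in\mathcal L_2$ the variables $U_ng$ converge in law to a centered normal variable with variance $\|k\|_2^2\operatorname{Var}_{P_x}g$.*

*Proof.* First let $g$ be a step function, meaning a linear combination of indicators $I(z\le t,\ \delta=m)$ with $t\le\infty$. By (C3) and (C4), $\operatorname{Var}_{P_y}g$ is continuous in $y$. Hence (1) gives
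$$\operatorname{Var}U_ng=N\sum_i w_i^2\operatorname{Var}_{P_{x_i}}g\to\|k\|_2^2\operatorname{Var}_{P_x}g .$$
The summands of $U_ng-\mathbb EU_ng$ are uniformly $O(N^{-1/2})$, so Lindeberg's theorem applies. Also $\mathbb EU_ng\to0$ by (C5).

For nonnegative $g\in\mathcal L_2$, condition (C5) and Lemma 2.1 with $\beta=\sup_n\beta_n$ give
$$\mathbb E|U_ng|=\mathbb EU_ng+2\,\mathbb E(U_ng)^-\le3\gamma\|g\|.$$
Thus $\mathbb E|U_ng|\le6\gamma\|g\|$ on all of $\mathcal L_2$, uniformly in $n$. Since step functions are dense in $\mathcal L_2$, the result extends to every $g$. $\square$

Weak convergence, denoted by $\Rightarrow$, is understood in the sense of outer expectations. We use the standard criterion [5, Theorem 18.14]. Processes $X_n$ with bounded paths converge in $l^\infty(T)$ to a tight limit if their finite-dimensional laws converge and, for all $\eta,\eta'>0$, there is a finite partition of $T$ such that
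$$\limsup_n\mathbb P^*\big(\text{the oscillation of $X_n$ on some cell is at least }\eta\big)\le\eta'.$$

**Theorem 2.1.** *Under (C1)–(C5) and (2), $(A_{xh},A_{1xh})\Rightarrow(A_x,A_{1x})$ in $l^\infty(\mathcal F)\times l^\infty(\mathcal F)$. The limit is a tight centered Gaussian field with*
$$\begin{aligned}\operatorname{cov}(A_xf,A_xg)&=\|k\|_2^2\,\{G_xfg-G_xf\,G_xg\},\\ \operatorname{cov}(A_{1x}f,A_{1x}g)&=\|k\|_2^2\,\{G_{1x}fg-G_{1x}f\,G_{1x}g\},\\ \operatorname{cov}(A_xf,A_{1x}g)&=\|k\|_2^2\,\{G_{1x}fg-G_xf\,G_{1x}g\}.\end{aligned}$$

*Proof.* The pair $(A_{xh},A_{1xh})$ is the process $U_n$ on $\mathcal G=\{f,\ \delta f:f\in\mathcal F\}$. Intersecting $\varepsilon$-brackets for $Q_{0x}$ with those for $Q_{1x}$ gives brackets $[l,u]$ for $\mathcal F$ with $Q_x(u-l)^2\le2\varepsilon^2$. Then $[l,u]$ and $[\delta l,\delta u]$ are $2\varepsilon$-brackets covering $\mathcal G$. Hence (2) implies $J(1,\mathcal G)<\infty$, and the paths are bounded. By Lemma 2.3 and linearity, the finite-dimensional laws converge to Gaussian laws with the stated covariances.

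Cover $\mathcal G$ by $r=N_{[\,]}(\varepsilon,\mathcal G)$ brackets of size at most $\varepsilon$, and assign to each $g$ one of them, $[l_g,u_g]\ni g$. This partitions $\mathcal G$ into at most $r$ cells. The class
$$\mathcal K=\{g-l_g,\ u_g-g:\ g\in\mathcal G\}$$
consists of nonnegative functions of norm at most $\varepsilon$. For $s\le\varepsilon$,
$$N_{[\,]}(s,\mathcal K)\le2rN_{[\,]}(s,\mathcal G)\le2N_{[\,]}(s,\mathcal G)^2,$$
so $J(\varepsilon,\mathcal K)\le\sqrt2\,J(\varepsilon,\mathcal G)$. Lemma 2.2 now gives both sides of
$$-R_n\le U_n(g-l_g)=U_n(u_g-l_g)-U_n(u_g-g)\le W_n+R_n,$$
where $W_n=\max_g|U_n(u_g-l_g)|$ and $\mathbb ER_n\le12\gamma J(\varepsilon,\mathcal G)$. The oscillation of $U_n$ on each cell is therefore at most $2R_n+W_n$.

By Lemma 2.3 and linearity, $W_n$ converges in law to the largest modulus of at most $r$ centered normal variables with variances at most $\|k\|_2^2\varepsilon^2$. The mean of this limit is at most $\|k\|_2\,\varepsilon\sqrt{2\log2r}\le\sqrt2\,\|k\|_2J(\varepsilon,\mathcal G)$. By Markov's inequality,
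$$\limsup_n\mathbb P(2R_n+W_n\ge\eta)\le\frac{48\gamma+3\|k\|_2}{\eta}\,J(\varepsilon,\mathcal G).$$
The right side tends to zero with $\varepsilon$, so the criterion applies. $\square$

**Theorem 2.2.** *Under (C1)–(C5), (2) and $\mathcal H$, $\Delta_{xh}\Rightarrow\Delta_x$ in $l^\infty(\mathcal F)$. The limit is a tight centered Gaussian field with*
$$\operatorname{cov}(\Delta_xf,\Delta_xg)=\|k\|_2^2\,p_x(1-p_x)\{G_xfg-G_xf\,G_xg\}.$$

*Proof.* Adjoin the constant $1$ to $\mathcal F$; this preserves (2). Put $\psi_f=(\delta-p_x)(f-G_xf)$. Expanding the product gives the identities
$$\Delta_{xh}f=U_n\psi_f-N^{-1/2}A_{1xh}1\cdot A_{xh}f,\qquad U_n\psi_f=A_{1xh}f-p_xA_{xh}f-G_xf\cdot A_{1xh}1 .$$
By Theorem 2.1, the term containing $N^{-1/2}$ tends to zero uniformly in $f$, in outer probability. Since $\sup_f|G_xf|<\infty$, the process $f\mapsto U_n\psi_f$ is a continuous linear image of $(A_{xh},A_{1xh})$. It therefore converges to a tight centered Gaussian field with covariance $\|k\|_2^2\operatorname{cov}_{P_x}(\psi_f,\psi_g)$. Under $\mathcal H$ the two factors of $\psi_f$ are independent and centered, which gives the formula. $\square$

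Next we replace (C5) by a condition that is necessary for Theorem 2.1. Let $\tau_n$ be the supremum of the total variation distances between $P_y$ and $P_x$ over $|y-x|\le(M+1)h$.

**Theorem 2.3.** *Assume (C1)–(C4), but not (C5).*

*(a) Suppose that the conclusion of Theorem 2.1 holds for every class of two functions from $\mathcal L_2(Q_x)$. Then it holds for every class satisfying (2), and under $\mathcal H$ so does the conclusion of Theorem 2.2.*

*(b) The hypothesis of (a) holds if $N\tau_n\to0$. In every model this is the case when $nh\to\infty$ slowly enough.*

*Proof.* (a) The proofs of Theorems 2.1 and 2.2 used (C5) only through Lemma 2.3 and (3). Every $g\in\mathcal L_2$ has the form $f_0+\delta f_1$ with $f_0,f_1\in\mathcal L_2(Q_x)$, so the conclusion of Lemma 2.3 holds. It remains to prove (3).

Let $S$ be the complement of a $\nu$-null set that carries the $\nu$-singular parts of the countably many laws $P_{x_i}$. The maps $g\mapsto U_n(gI_S)$ are well defined, linear and continuous from the Hilbert space $L_2(\nu)$ to the space of random variables with convergence in probability. They are pointwise bounded, because each $U_n(gI_S)$ converges in law. The Banach–Steinhaus theorem [11, Theorem 2.6] says that a pointwise bounded family of continuous linear maps from a Banach space to a topological vector space is equicontinuous. Hence $U_n(\varphi_nI_S)\to0$ in probability whenever $\|\varphi_n\|\to0$.

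For each single $n$, (3) holds with $\beta=\sqrt N$. So if no $\beta$ serves for all $n$, then along a subsequence there are bounded $\varphi_n\ge0$ with $\|\varphi_n\|\to0$ and $\mathbb EU_n\varphi_n\le-1$. By the Hahn decomposition, $\bar P_n\le P_x$ on some set $D_n$ and $\bar P_n\ge P_x$ off it. Multiplying $\varphi_n$ by $I_{S\cap D_n}$ increases neither $\|\varphi_n\|$ nor $\mathbb EU_n\varphi_n$. After this change,
$$\operatorname{Var}U_n\varphi_n\le c\,\bar P_n\varphi_n^2\le c\,P_x\varphi_n^2\to0 .$$
Thus $\mathbb P(U_n\varphi_n\le-1/2)\to1$, a contradiction.

(b) Only $O(N)$ observations have nonzero weight. Their joint law is within $O(N\tau_n)$ in total variation of their law in the constant model $P_y\equiv P_x$. That model satisfies (C5) with $\beta_n=0$, so Lemma 2.3 gives the required finite-dimensional limits.

Finally, by (C3) the densities
$$G'_{my}(t)=G_{my}(t+1)-G_{my}(t)-\int_0^1(1-s)\,G''_{my}(t+s)\,ds$$
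are continuous in $y$. Scheffé's lemma shows that $\tau_n\to0$ whenever $h\to0$. So $N\tau_n\to0$ for each fixed value of $N$, and by a diagonal argument also when $N\to\infty$ slowly enough. $\square$

**Remark 2.1.** Suppose that for $y$ near $x$ the law $P_y$ has a density $\ell_y$ with respect to $\nu$, and that $\|\ell_y-\ell_x-(y-x)\dot\ell\|=O((y-x)^2)$ for some $\dot\ell\in\mathcal L_2$. Since $k$ has mean zero, $\sum w_i(x_i-x)=O(1/n)$. By the Cauchy–Schwarz inequality we may take $\beta_n=O(\sqrt N(h^2+1/n))$. Thus (C5) holds when $nh^5\to0$.

**Remark 2.2.** Under (C1)–(C4) and (2) alone both theorems can fail, even if $nh^5\to0$. Let $V$ have a smooth density supported in $[1,2]$. At the covariate value $y$, let $Y=(y-x)^{-2}$ with probability $(y-x)^2$ and $Y=0$ otherwise. Let $\delta$ be a fair coin, take $V,Y,\delta$ independent, and put $Z=V+Y$. Near each point $(x,t)$,
$$G_{my}(t)=\tfrac12\big(1-(y-x)^2\big)\,\mathbb P(V\le t),$$
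so (C3) and (C4) hold. For the single function $f(z)=z$, both (2) and $\mathcal H$ hold at every $y$.

Take $h=n^{-1/4}$, so that $N=h^{-3}$. For some $a>0$, at least $aN$ indices satisfy $w_i\ge a/N$ and $|x_i-x|\ge ah$. With probability at least $1-e^{-a^3/h}$, one of them has $Y_i\ne0$, and then $\sqrt Nw_iY_i\ge a(M+1)^{-2}h^{-1/2}$. Hence
$$A_{xh}f=O_P(1)+\sqrt N\sum_i w_iY_i\to\infty\quad\text{in probability}.$$
Moreover,
$$\Delta_{xh}f=\sum_i\sqrt Nw_i\,(\delta_i-\tfrac12)(Z_i-G_{xh}f),\qquad \mathbb E|G_{xh}f|\le3 .$$
Given the $Z_i$, the terms are independent and symmetric. So with conditional probability at least $1/2$, the modulus of the sum is at least the largest modulus of a term. The latter tends to infinity in probability, so $\Delta_{xh}f$ is not bounded in probability.

## 3. Application to random censoring

Let $Z=\min(T,C)$ and $\delta=I(T\le C)$, where the lifetime $T$ and the censoring time $C$ are independent given the covariate and have continuous laws. In the conditional Koziol–Green model [12], the survival function of $C$ is a power of that of $T$, and then $\mathcal H$ holds. The test proposed in [1] is based on
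$$\Delta^0_{xh}(t)=\Big(\frac{nh}{p_{xh}(1-p_{xh})}\Big)^{1/2}\frac{G_{1xh}(t)-p_{xh}G_{xh}(t)}{\|k\|_2},$$
where $G_{xh}(t)$ and $G_{1xh}(t)$ correspond to $f=I(z\le t)$. Let $B$ be a Brownian bridge.

**Corollary 3.1.** *Assume (C1)–(C4), $\mathcal H$ and $0<p_x<1$.*

*(a) Under (C5), or under the hypothesis of Theorem 2.3(a), $\Delta^0_{xh}\Rightarrow B(G_x(\cdot))$ in $l^\infty(\mathbb R)$.*

*(b) If instead $nh^5\to0$, the same convergence holds on every bounded interval.*

*Proof.* (a) The quantiles of the continuous function $G_x$ give $O(\varepsilon^{-2})$ brackets for the indicators $I(z\le t)$, $t\le\infty$, so (2) holds. Also $p_{xh}\to p_x$ in probability. The claim follows from Theorem 2.2 or 2.3 and Slutsky's lemma.

(b) Lemmas 2.1 and 2.2 hold, with the same proofs and $\beta=0$, when $P_x$ and $\nu$ are both replaced by $\bar P_n$. This replaces $U_n$ by $U_n-\mathbb EU_n$. Repeat the proof of Theorem 2.1 for this centered process, using the brackets from (a). Their ends are step functions, so the first part of the proof of Lemma 2.3 gives all the finite-dimensional limits needed.

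For fixed $\varepsilon$ and large $n$, the finitely many widths $u_g-l_g$ have $L_2(\bar P_n)$-norm at most $2\varepsilon$, and hence so do the members of $\mathcal K$. These members are indicators of intervals, possibly multiplied by $\delta$. The quantiles of $Z$ under $\bar P_n$ give $O(s^{-4})$ brackets of size $s$ for them, uniformly in $n$. Hence $\limsup_n\mathbb ER_n\to0$ as $\varepsilon\to0$, and the centered process converges.

By Taylor's formula, (C3) and (C4), the bias is $O(\sqrt N(h^2+1/n))=o(1)$, uniformly for bounded $t$ and for $t=\infty$. The identities in the proof of Theorem 2.2 and Slutsky's lemma finish the argument. $\square$
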